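# Which Properties of a Multigraph Can Be Sketched Node by Node?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn, Guha and McGregor showed that connectivity, $k$-connectivity and bipartiteness can be decided from a few linear measurements taken at each node. We determine all properties for which polylogarithmically many bits per node suffice. The input is a multigraph on $n$ nodes with multiplicities up to $2^{n^2}$, and the property concerns its underlying simple graph. Define the *$K$-closure* of a graph by repeatedly completing $K$-connected bipartite subgraphs to complete bipartite graphs. We prove that:

1. A property has a linear sketch with $\operatorname{polylog} n$ bits per node if and only if it is unchanged by the $K$-closure for some $K=\operatorname{polylog} n$.
2. One sketch, with $O(K^3\log^6 n)$ bits per node, recovers the $K$-closure and so decides all such properties at once. Its decoder is not efficient.
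3. For properties closed under induced subgraphs and disjoint unions, the same criterion characterizes all one-pass dynamic semi-streaming algorithms, linear or not, that accept streams of any length.

The main step is a rigidity theorem that requires neither symmetry nor genericity of the measurements.

## 1 Introduction

Ahn, Guha and McGregor [1] asked which features of a graph can be inferred from about $n$ linear measurements. Their first examples were connectivity, $k$-edge-connectivity and bipartiteness. The list has since grown to include sparsifiers [2, 15] and node connectivity [5]. Lower bounds are known for particular tasks such as matching [4], spanning forests [20] and weighted spectral sparsification [8, 9]. There are also classifications within particular families, namely subgraph finding [23] and Boolean constraint satisfaction under deletions [6]. We know of no earlier criterion that applies to every graph property.

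We give such a criterion for multigraphs. It says that the original examples already contain the whole answer. A small sketch can exploit small separators, and it can exploit the two sides of a bipartite graph. It cannot reliably notice a single edge that neither of these singles out.

**Sketches and Streams.** Let $m=\binom n2$. The input is a vector $\mathbf x\in\{0,\dots,2^{n^2}\}^m$ of edge multiplicities, whose support is a simple graph $G$ on $[n]$. A *problem* is a function $f$ of $G$ such that $f(G)=f(G')$ implies $f(\pi G)=f(\pi G')$ for every permutation $\pi$. Graph properties, graph parameters and the partition into components are all problems. We require success probability $2/3$ on every input.

A *linear sketch* is a random homomorphism $\Pi$ from $\mathbb Z^m$ to a finite abelian group. This covers counters modulo arbitrary integers, and hence bounded integer counters. The decoder sees $\Pi$ and $\Pi\mathbf x$. The sketch is *node-based with $k\ge1$ bits per node* if the group is $\bigoplus_{a\in[n]}V_a$, where $|V_a|\le 2^k$ and the coordinate in $V_a$ depends only on edges at $a$. The connectivity and bipartiteness sketches of [1], computed modulo a random prime, have this form.

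A *dynamic stream algorithm* makes one pass over any number of edge insertions and deletions. Multiplicities never become negative, and the final vector is an input as above. The next state depends on the current state, the update, and a read-only random string that is not charged to the space. The algorithm is *semi-streaming* if it uses $O(n\operatorname{polylog} n)$ bits.

**The Closure.** A graph is *$K$-connected* if it has more than $K$ nodes and stays connected when fewer than $K$ are deleted.

**Definition 1.** *A graph is* $K$-closed *if, for each of its $K$-connected bipartite subgraphs, it contains all edges between the two sides. The subgraphs need not be induced. Let $\mathrm{cl}_K(G)$ be the smallest $K$-closed graph containing $G$. Let $\kappa_n(f)$ be the least $K\geq 1$ such that $f(G)=f(\mathrm{cl}_K(G))$ for all $G$ on $[n]$.*

The closure shrinks as $K$ grows, so this equality also holds for all larger $K$.

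For example, $\kappa_n=1$ for connectivity and bipartiteness, and $\kappa_n\le r$ for $r$-edge-connectivity and $r$-connectivity. Being bipartite after $r$ node deletions has $\kappa_n\le r+1$. Triangle-freeness has $\kappa_n=\Omega(n)$: remove an edge from a balanced complete bipartite graph and give its ends a new common neighbor.

**Rigidity.** The closest mathematical precedents come from rigidity theory. Highly connected graphs are generically rigid [18, 24], and Garamvölgyi [12] extended this to all 1-extendable graph matroid families. Garamvölgyi, Jackson, Jordán and Villányi [13] proved that highly connected bipartite graphs are birigid. These results concern symmetric matroids with additional structure. We need a statement of the same kind for an arbitrary sketch matrix.

### 1.1 Our Results and Roadmap

Section 2 reduces lower bounds to a question about spans and describes our approach. The results, all in the multigraph model above, are as follows.

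1. *Node-based sketches:* Let $k_n(f)$ be the least number of bits per node that suffices for $f$. Every problem satisfies
$$\kappa_n(f)=O\big(k_n(f)^9\log^{14}n\big)\qquad\text{and}\qquad k_n(f)=O\big(\kappa_n(f)^3\log^6n\big).$$
Section 3 proves the first bound. Section 4 proves the second with a sketch that depends only on $n$ and $\kappa_n(f)$. That sketch is therefore universal, up to a polynomial in $\log n$ and the number of bits per node.

2. *Arbitrary algorithms:* Suppose $f$ has a dynamic semi-streaming algorithm. Then for some $K=\operatorname{polylog} n$, we have $f(G)=f(\mathrm{cl}_K(G))$ whenever $G$ has a $K$-regular subgraph on at least half its nodes. A class closed under induced subgraphs and disjoint unions has such an algorithm if and only if $\kappa_n\le\operatorname{polylog} n$. These results are in Section 5.

Section 6 discusses the assumptions.

## 2 Blind Spots in Sketch Space

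Logarithms are binary and $n$ is sufficiently large. We write $C$ and $c$ for large and small absolute constants. "With high probability" means with failure probability at most $n^{-C}$.

Let $\Pi_e$ be the image of one copy of the edge $e$. We call it a *column*, and write $\langle G\rangle$ for the subgroup generated by the columns of the edges of $G$.

Call $(G,e)$ a *$K$-critical pair* for $f$ if $e\in\mathrm{cl}_K(G)$ and $f(G)\ne f(G+e)$. If $f$ differs on a graph and its $K$-closure, then adding the missing edges one at a time produces such a pair.

**Lemma 2.1.** *Suppose $f(G)\neq f(G+e)$. Let $\Pi$ be a sketch whose columns have order at most $M/n^3$, and let $\pi$ be a uniform permutation. If $\Pi_{\pi e}\in\langle\pi G\rangle$ with probability at least $0.9$, then $\Pi$ does not solve $f$ on inputs with multiplicities at most $M$.*

*Proof.* Give the edges of $\pi G$ independent uniform multiplicities in $[M]$, and add one copy of $\pi e$ with probability $1/2$. Suppose $\Pi_{\pi e}\in\langle\pi G\rangle$. Then adding this copy has the same effect on the sketch as shifting each of the other multiplicities by a fixed amount at most $M/n^3$. These shifts change the distribution by at most $1/n$ in total variation. So even a randomized decoder that knows $\pi$ succeeds with probability at most $\frac12+\frac12(0.1+1/n)<\frac23$. □

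We must therefore show that a randomly labeled, highly connected bipartite graph generates the columns between its sides. Counting alone shows only that a typical edge of the graph is redundant. There are two further difficulties.

1. *The missing edge is not typical.* The graph may have large girth, and the edge may cross a bottleneck containing very few of the edges. We therefore work in rounds, each of which halves the size of a subgroup that determines the remaining nodes.
2. *Errors can build up.* A sketch may treat some pairs specially, so local statements hold only for most labels. The ends of the missing edge may be very far apart. We show that the exceptions do not accumulate along a path.

We use two probabilistic tools. The first is due to Censor-Hillel et al. [7].

**Lemma 2.2.** *Let $H$ be $K$-connected with at most $n$ nodes, where $K\ge C\log n$. Keep each node independently with probability $p\ge1/2$. With probability $1-e^{-\Omega(K)}$, the kept nodes induce an $\Omega(K)$-connected graph.*

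The second follows from the Chernoff bound.

**Lemma 2.3.** *Suppose each step of a process succeeds with probability at least $\gamma$, given the past, and at most $w$ successes are possible. With high probability the process stops within $O((w+\log n)/\gamma)$ steps.*

## 3 The Lower Bound

Fix the randomness of a node-based sketch. What remains is a *system*: abelian groups $V_a$ of order at most $2^k$, and elements $q_{ab}\in V_a$ with $q_{aa}=0$. Its columns are
$$c_{ab}=q_{ab}+q_{ba}\in V=\bigoplus_aV_a.$$
We call $a,b\in[n]$ *labels*, to distinguish them from the nodes that receive them. The *size* of a finite group is the logarithm of its order.

### 3.1 Pruning

Write $V_a$ as a product of cyclic groups and expand each coordinate in binary. This gives a homomorphism $\varphi_a:\mathbb Z^{2k}\to V_a$ and vectors $r_{ab}\in\{0,1\}^{2k}$ with $\varphi_a(r_{ab})=q_{ab}$ and $r_{aa}=0$. Let $L_a$ be the lattice generated by the $r_{ab}$.

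If each of $t$ binary vectors lies outside the lattice generated by its predecessors, their subset sums are distinct, so $2^t\le(t+1)^{2k}$. Hence strict chains of lattices generated by binary vectors have length at most some $h$ with $k\le h=O(k\log 2k)$. Put $j=1000h$.

To *erase* a pair $ab$ is to set $q_{ab},q_{ba},r_{ab},r_{ba}$ to zero and recompute the lattices.

**Lemma 3.1.** *If $n\geq 2j$, we can erase at most $1\%$ of the pairs so that:*

- **(P1)** *Every proper subgroup of $L_a$ misses $r_{ab}$ for at least $n/j$ labels $b$.*
- **(P2)** *For every pair $ab$, let $A\ni a$ and $B\ni b$ be uniform disjoint sets of $j$ labels. With probability at least $1/2$, the other columns between $A$ and $B$ generate $c_{ab}$.*

*Proof.* Whenever (P1) fails, erase the fewer than $n/j$ pairs that the subgroup misses. This shrinks $L_a$, so these steps erase at most $hn^2/j$ pairs in total.

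Whenever (P2) fails, erase $ab$. Let $\Phi\le 2jk$ be the expected size of the group generated by the columns between two uniform disjoint $j$-sets. Erasing never increases $\Phi$. This erasure lowers it by at least $\frac12\cdot\frac{2j^2}{n(n-1)}$, so it happens at most $2kn^2/j$ times.

Altogether at most $0.003n^2$ pairs are erased. □

Finally replace $V_a$ by $\varphi_a(L_a)$. We call the resulting system *pruned*.

### 3.2 Highly Connected Bipartite Graphs

**Lemma 3.2.** *Consider a pruned system, and let $K\ge Cj^9\log^5n$. Let $H$ be a $K$-connected bipartite graph with at most $n$ nodes, with $u$ on the left and $v$ on the right. If $\pi$ is a uniform injection of its nodes into $[n]$, then $c_{\pi u,\pi v}\in\langle\pi H\rangle$ with high probability.*

The proof occupies this subsection. We reveal $\pi$ in $3\lceil2\log n\rceil+2$ *phases*. Let $1/\sigma$ be four times this number, and set
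$$\delta=\frac1{4j},\quad \eta=\frac{\delta^2}{10},\quad \epsilon=\frac{\delta\eta}{9},\quad \mu=\frac{c\,\sigma^2\epsilon}{j},\quad N=\Theta(j^2\log n),\quad D=jN,$$
where the constant in $N$ is large. The hypothesis makes $K$ exceed any required constant multiple of
$$\frac{D}{\mu\sigma^2\eta}=\Theta(j^9\log^5n)\qquad\text{and}\qquad\frac{j^2D}{\sigma^2\epsilon}=\Theta(j^8\log^3n).\tag{1}$$

**Exposing Nodes.** Set $u$ and $v$ aside. All other nodes start *hidden*. In each phase, each hidden node is *exposed* with probability $\sigma$, by coins independent of each other and of $\pi$, and its label is revealed. A label is *free* if it has not been revealed.

Let $R$ be the subgroup generated by the columns of the edges with both ends exposed. It only grows, and $\equiv$ denotes congruence modulo its current value.

With high probability, the following hold throughout, for some $K'=\Omega(K)$.

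- **(B1)** After each phase the hidden nodes induce a $K'$-connected graph, and $u$ and $v$ each have at least $K'$ hidden neighbors.
- **(B2)** At least $n/2$ labels are free. Every proper subgroup of every $L_a$ misses $r_{ab}$ for at least $\delta n$ free labels $b$.

Indeed, (B1) follows from Lemma 2.2 applied to $H-u-v$, and the Chernoff bound. For (B2), the labels that stay free form a uniform set of their cardinality, which is at least $n/2$ with high probability. We need only consider subgroups generated by some of the $r_{ab}$, and there are at most $n^h$ for each $a$. By (P1), each fails with probability $e^{-\Omega(n/j)}$. A union bound applies because $n>K$.

We do not condition on these events. We simply abandon the analysis when one is seen to fail. Within a phase we will analyze several processes that inspect nodes in different orders. Each is conditioned only on earlier phases and on what it has inspected itself. Thus each label it reveals is uniform among those still free for it. We take a union bound over the polynomially many processes.

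**Anchors.** A set $Y$ of exposed nodes is an *anchor* if, for every label $a$, the vectors $r_{a,\pi y}$ with $y\in Y$ generate $L_a$.

**Lemma 3.3.** *Suppose $N$ given nodes are about to be exposed, and each has at most $\delta n/2$ free labels declared* forbidden *in advance. With high probability, the nodes that avoid their forbidden labels form an anchor.*

*Proof.* Fix $a$ and reveal the labels one at a time. By (B2), until $L_a$ is generated, each node has probability at least $\delta/2$ of receiving an allowed label that enlarges the lattice. This can happen at most $h$ times. Apply Lemma 2.3. □

We maintain a subgroup $W\le V$ with the following property.

> **Invariant.** Every hidden node has an anchor consisting of at most $N$ of its neighbors $y$, each with $V_{\pi y}\subseteq W+R$.

One initial phase establishes this for $W=V$, whose size is at most $n^2$.

An anchor $Y$ of $x$ lets us predict what happens under any label $a$ that $x$ might receive. Write each vector of a basis of $L_a$ as $r=\sum_{y\in Y}n_yr_{a,\pi y}$, and set $P^x_a(r)=-\sum_yn_yq_{\pi y,a}$. Since $L_a$ is a free abelian group, this defines a homomorphism $P_a^x:L_a\to W+R$. On a basis vector, $\varphi_a(r)-P^x_a(r)=\sum_y n_yc_{a,\pi y}$. Hence, once $x$ is exposed with label $a$,
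$$\varphi_a(r)\equiv P^x_a(r)\quad\text{for all }r\in L_a.\tag{2}$$

Record the predictions in an $n\times n$ matrix:
$$\Lambda^x(a,b)=\begin{cases}P^x_a(r_{ab})&\text{if $x$ is on the left,}\\-P^x_b(r_{ba})&\text{if $x$ is on the right.}\end{cases}$$
Its entries lie in $W+R$ and generate a group of size at most $D$. If a left node $x$ and a right node $y$ are exposed with labels $a$ and $b$, then, whether or not they are adjacent,
$$c_{ab}\equiv\Lambda^x(a,b)-\Lambda^y(a,b).\tag{3}$$

Applying (B2) to the preimage of a subgroup gives a distance property.

- **(B3)** Take a row of a left node's matrix, or of the difference of two such matrices, and any subgroup $S\le V$. Either the whole row lies in $S$, or at least $\delta n$ of its entries in free columns do not. The same holds for right nodes with rows and columns exchanged.

An entry is *free* if both its indices are. Let $\operatorname{dist}(x,y)$ be the number of free entries at which $\Lambda^x\not\equiv\Lambda^y$, divided by $n^2$. For fixed matrices, distances can only decrease as nodes are exposed.

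We now describe a *round* of three phases. The matrices are fixed at its start, when $W$ has size at most $w$.

**First Phase: Testing Edges.** While some edge $xy$ between uninspected hidden nodes has $\operatorname{dist}(x,y)>\epsilon$, inspect both its ends. With probability at least $\sigma^2\epsilon$, both are exposed and their labels index a disagreement. By (3), $R$ then gains an element of $W+R$ that it did not contain. So the size of $(W+R)/R$ falls by at least one. By Lemma 2.3, the set $Z$ of inspected nodes satisfies
$$|Z|=O\big((w+\log n)/(\sigma^2\epsilon)\big).\tag{4}$$

Complete the phase, and let $H'$ be the graph on the nodes still hidden. The ends of every edge of $H'-Z$ are at distance at most $\epsilon$. The next lemma is a row-versus-column argument of the kind used in low-degree testing [21].

**Lemma 3.4.** *Any two nodes in the same component of $H'-Z$ are at distance at most $\eta$.*

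*Proof.* Consider only free rows and columns. Take a path $x_0,x_1,\dots$, where by symmetry $x_0$ is on the left, and write $\Lambda_i=\Lambda^{x_i}$. A row or column is *clean for $i$* if $\Lambda_i$ and $\Lambda_{i+1}$ disagree on at most $\delta n/4$ of its entries. For each $i$, all but $\rho n$ rows and $\rho n$ columns are clean, where $\rho=4\epsilon/\delta<\delta/4$. We claim:

- For even $i\geq2$, $\Lambda_i\equiv\Lambda_0$ on every row that is clean for both $0$ and $i-1$.
- For odd $i$, $\Lambda_i\equiv\Lambda_1$ on every column that is clean for both $0$ and $i-1$.

The case $i=1$ is trivial. For even $i$, compare such a row in $\Lambda_0,\Lambda_1,\Lambda_{i-1},\Lambda_i$ in turn. The three comparisons have at most $\delta n/4$, $2\rho n$ and $\delta n/4$ disagreements, where the middle bound is the induction hypothesis. The total is below $\delta n$, so by (B3) the rows of $\Lambda_0$ and $\Lambda_i$ agree entirely. For odd $i\geq3$, compare a column in $\Lambda_1,\Lambda_0,\Lambda_{i-1},\Lambda_i$ in the same way.

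It follows that $\operatorname{dist}(x_0,x_i)\le2\rho+\epsilon\le\eta$ for every $i$. □

**Second Phase: Pinning Components.** *Mark* each node of $Z$ independently with probability $\mu$. Call a component $Q$ of $H'-Z$ *large* if it has at least $K'/2$ nodes. In each large component fix a node $x_Q$, and fix a maximal matching in $H'$ between $Q$ and $Z$.

Call a large component *exceptional* if its matching has fewer than $K'/4$ edges. In that case the set $X$ of matched nodes has fewer than $K'/2$ elements and meets every edge leaving $Q$. Since $H'-X$ is connected, it lies inside $Q$, and no other component is large. So at most one component is exceptional.

Let $W'$ be generated by the groups $V_{\pi z}$ of the marked nodes exposed in this phase, together with the entries of $\Lambda^{x_Q}$ for the exceptional component, if there is one.

**Lemma 3.5.** *With high probability, the following holds after this phase for each hidden $x\notin Z$. For all but at most $\delta n/2$ free labels $a$, exposing $x$ with label $a$ makes $V_a\subseteq W'+R$.*

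*Proof.* If the component of $x$ is not large, then $x$ has at least $K'/2$ neighbors in $H'$ that belong to $Z$. By (1), at least $N$ of them are marked and exposed. They form an anchor by Lemma 3.3. Applying (2) to this anchor proves the claim for every label.

Now let $Q$ be large. We first show that at most $2\eta n^2$ free entries of $\Lambda^{x_Q}$ lie outside $W'+R$. This is immediate if $Q$ is exceptional.

Otherwise, inspect the matching edges $yz$ one at a time, where $y\in Q$ and $z\in Z$. Maintain a subgroup $S$, initially zero, generated by entries of $\Lambda^{x_Q}$. Suppose more than $2\eta n^2$ free entries lie outside $S$. By Lemma 3.4, $\Lambda^y\equiv\Lambda^{x_Q}$ at more than $\eta n^2$ of them. With probability at least $\mu\sigma^2\eta$, the node $z$ is marked, both nodes are exposed, and their labels index such an entry. By (2), that entry is congruent to
$$\pm q_{\pi y,\pi z}\equiv\mp q_{\pi z,\pi y}\in W'.$$
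We then add it to $S$, keeping $S\subseteq W'+R$. There can be at most $D$ additions. By Lemma 2.3 and (1), the process stops before the matching runs out.

For $x\in Q$, Lemma 3.4 now shows that at most $3\eta n^2$ free entries of $\Lambda^x$ lie outside $W'+R$. By (B3), each free label $a$ with $P^x_a(L_a)\not\subseteq W'+R$ accounts for at least $\delta n$ of them. So there are at most $3\eta n/\delta\le\delta n/2$ such labels. For all other labels, apply (2). □

**Third Phase: New Anchors.** Call a hidden node *eligible* if it is marked or lies outside $Z$. Marked nodes have no forbidden labels. For nodes outside $Z$, forbid the labels excluded in Lemma 3.5. Add to $W'$ the groups $V_{\pi z}$ of the marked nodes exposed in this phase.

Each node of $H'$ has at least $K'$ neighbors in $H'$. Independently, each is eligible and exposed in this phase with probability at least $\mu\sigma/2$. By (1), at least $N$ are. Lemma 3.3 then restores the invariant with $W'$ in place of $W$.

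With high probability at most $2\mu|Z|+O(\log n)$ nodes are marked. By (4) and the choice of $\mu$, the size of $W'$ is at most $w/2+O(D)$.

**Generating the Missing Edge.** After $\lceil2\log n\rceil$ rounds, $w=O(D)$. Run the first phase once more, and put $\tau=\lfloor K'/(50j^2)\rfloor$. By (1) and (4), $|Z|<\tau/10$. Thus $H'-Z$ is connected, and all distances within it are at most $\eta$.

Choose $\tau$ disjoint *trials*, each consisting of $j-1$ hidden neighbors of $u$ and $j-1$ hidden neighbors of $v$. Make this choice using only the exposure coins. Together with $u$ and $v$, a trial gives $j$ left labels $A\ni\pi u$ and $j$ right labels $B\ni\pi v$. We bound two events separately.

First, call a trial *useful* if the other columns between $A$ and $B$ generate $c_{\pi u,\pi v}$. Condition only on the coins, on $\pi u$ and $\pi v$, and on the labels of earlier trials. The distribution of $(A,B)$ is within $4j^2\tau/(n-2)\le0.1$ of the one in (P2). So the trial is useful with probability at least $0.4$. With high probability, at least $\tau/3$ trials are useful.

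Second, call a trial *spoiled* if it meets $Z$, or if it has a left node $x$ and a right node $y$ whose matrices disagree at $(\pi x,\pi y)$. Condition on all the phases and on the labels of earlier trials. At least $n/3$ labels remain available. So a trial avoiding $Z$ is spoiled with probability at most $16j^2\eta=0.1$. With high probability, at most $\tau/5+|Z|<\tau/3$ trials are spoiled.

Hence some trial is useful and unspoiled. Apart from $c_{\pi u,\pi v}$, its columns at $u$ or $v$ belong to edges of $H$. Its remaining columns lie in $\langle\pi H\rangle$ by (3). Together they generate $c_{\pi u,\pi v}$, which proves Lemma 3.2. □

### 3.3 The Whole Closure

**Lemma 3.6.** *Consider any system with $k$ bits per node, and let $K\ge Ck^9\log^{14}n$. Let $G$ have at most $n$ nodes, and let $e\in\mathrm{cl}_K(G)$. For a uniform injection $\pi$, we have $c_{\pi e}\in\langle\pi G\rangle$ with probability at least $0.98$.*

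*Proof.* We may assume $e\notin G$, so $n>K$ and $j=O(k\log n)$. Prune the system. There are pairs $e_1,\dots,e_\ell=e$, with $\ell\le m$, such that $e_i$ joins the sides of a $K$-connected bipartite subgraph $H_i$ of $G+e_1+\dots+e_{i-1}$.

These graphs do not depend on $\pi$, so Lemma 3.2 holds for all of them with high probability. By induction, the pruned columns of $\pi G$ generate the pruned column of $\pi e$. Each pruned column is either the original one or zero, and $\pi e$ is erased with probability at most $0.01$. □

Columns of a node-based sketch have order at most $4^k$. Applying Lemmas 2.1 and 3.6 to a critical pair gives the following.

**Theorem 3.1.** *If a node-based sketch with $k$ bits per node solves $f$, then $\kappa_n(f)=O(k^9\log^{14}n)$. This holds even if the sketch is correct only for multiplicities up to $4^kn^3$.*

## 4 A Universal Sketch

### 4.1 The Structure of Closed Graphs

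Set $d=\lceil CK^3\log^2n\rceil$. A node $w'\neq w$ *dominates* $w$ if it is adjacent to every neighbor of $w$ other than itself.

We use a theorem of Yuster [25]: for $1\le r\le t/2$, every $\lceil22r^2\log t\rceil$-connected graph on $t$ nodes has a spanning $r$-connected bipartite subgraph. The halving step below follows Delcourt and Ferber [10].

**Lemma 4.1.** *Let $F$ be $K$-closed, with between $3$ and $n$ nodes, and let $u,v$ be two of them. Some other node has degree at most $d$ or is dominated by $d$ nodes.*

*Proof.* Suppose all other nodes have degree above $d$. Put $K_1=\lceil22(4K)^2\log n\rceil$ and $I=V(F)\setminus\{u,v\}$. While deleting fewer than $K_1$ nodes disconnects $F[I]$, replace $I$ by a smallest resulting component.

This happens at most $\log n$ times. So the set $\partial$ of outside neighbors of $I$ has at most $2+K_1\log n$ elements. Also $|I|>d-|\partial|>K_1$, so $F[I]$ is $K_1$-connected. By Yuster's theorem and closedness, $I$ is spanned by a complete bipartite graph with at least $4K$ nodes on each side.

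Enlarge these sides to a maximal pair of sets $X,Y$, now allowed to overlap, such that each node of $X$ is adjacent to every other node of $Y$. Name them so that $|X|\ge|Y|$. In particular $|X|\ge|I|/2$.

*(a) Each $y\notin Y$ has fewer than $K$ neighbors in $X$.* Suppose $A\subseteq X$ consists of $K$ neighbors of $y$. For $x\in X\setminus(A\cup\{y\})$, choose a set $B$ of $K$ nodes in $Y\setminus(A\cup\{x\})$. All edges between $A\cup\{x\}$ and $B\cup\{y\}$ are present, except possibly $xy$. They form a $K$-connected graph, so $xy$ is present too. Thus $y$ could be added to $Y$, a contradiction.

*(b) There is no matching with $K$ edges inside $X\setminus Y$.* Suppose the edges $x_iy_i$ form one, and choose disjoint $K$-sets $B_1,B_2\subseteq Y$. Take the matching, all edges from the $x_i$ to $B_1$, and all edges from the $y_i$ to $B_2$. This graph is bipartite and $K$-connected. So $x_1$ is adjacent to every $y_i$, contrary to (a).

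Let $T$ consist of $\partial\setminus Y$ and the nodes of a maximal matching in $X\setminus Y$. By (b), $|T|\le|\partial|+2K$. If $X\not\subseteq Y$, then (a) also gives $|X\cap Y|<K$.

Choose $w\in X\cap I$ that is neither in $T$ nor adjacent to it, and that lies outside $Y$ if $X\not\subseteq Y$. This is possible because, by (a), we exclude at most $|\partial|+(K+1)|T|+K<|X|$ nodes of $X$.

A neighbor of $w$ outside $Y$ would lie in $X\setminus Y$ and extend the matching. So all neighbors of $w$ lie in $Y$. Consequently $|X|\ge|Y|>d$, and every other node of $X$ dominates $w$. □

### 4.2 The Measurements

Let $p>n$ be prime, and put $\xi_a=(1,a,\dots,a^{d-1})\in\mathbb F_p^d$. Any $d$ or fewer of these vectors are independent.

**Definition 2.** *For $a<b$, the vector $\mathbf v_{ab}\in(\mathbb F_p^d)^n$ has $\xi_b$ in block $a$, has $-\xi_a$ in block $b$, and is zero elsewhere.*

These vectors form Kalai's hyperconnectivity matrix [14]. For $d=1$ they form the signed incidence matrix used in [1].

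**Lemma 4.2.** *If $F$ is $K$-closed and $uv\notin F$, then $\mathbf v_{uv}\notin\operatorname{span}\{\mathbf v_e:e\in F\}$.*

*Proof.* We find vectors $z_a\in\mathbb F_p^d$ such that $z_a\cdot\xi_b=z_b\cdot\xi_a$ holds on all edges of $F$ and fails on $uv$. This is easy if $u$ and $v$ are the only nodes. Otherwise take $w$ from Lemma 4.1, and solve the problem inductively on the closed graph $F-w$.

If $w$ has degree at most $d$, the equations for $z_w$ are independent and so solvable. If $w_1,\dots,w_d$ dominate $w$, write $\xi_w=\sum_i\alpha_i\xi_{w_i}$ and set $z_w=\sum_i\alpha_iz_{w_i}$. For each neighbor $b$ of $w$,
$$z_w\cdot\xi_b-z_b\cdot\xi_w=\sum_i\alpha_i(z_{w_i}\cdot\xi_b-z_b\cdot\xi_{w_i})=0,$$
since each $w_i$ either equals $b$ or is adjacent to it. □

Let $G^*$ consist of the pairs whose vectors are spanned by those of $G$. The lemma gives $G\subseteq G^*\subseteq\mathrm{cl}_K(G)$, so $\mathrm{cl}_K(G^*)=\mathrm{cl}_K(G)$. It remains to recover the span.

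Spectral sketches for rows from a known dictionary [6, 15] would cost a factor depending on the condition number. We instead decode directly, using the fact that sampling spans dense sets in a matroid, as in Karger [16]. Put $\lambda=\lceil C\log^2n\rceil$ and $\ell=12\lambda$.

> **Algorithm CLOSURE**
>
> 1. Choose a random prime $p\in[n^{10},2n^{10}]$. For each pair $e$, choose independent uniform $t_e\in[0,1]$ and $g_e\in\mathbb F_p^{\ell}$.
> 2. For $0\le i\le\lceil10\log n\rceil$, maintain $\mathbf y_i=\sum_{e:\,t_e\le2^{-i}}x_e\,\mathbf v_e\otimes g_e$.
> 3. Recover $G^*$ by Lemma 4.3, and return $\mathrm{cl}_K(G^*)$.

*Figure 1: The CLOSURE algorithm.*

**Lemma 4.3.** *With probability $1-O(1/n)$, the span of $\{\mathbf v_e:e\in G\}$ can be recovered from the $\mathbf y_i$.*

*Proof.* At most $n^4$ primes divide a nonzero multiplicity, so we may assume $p$ is not one of them. Let $W(t)=\operatorname{span}\{\mathbf v_e:e\in G,\ t_e\le t\}$. We may also assume $W(n^{-10})=0$. Put $\theta=2^{-i}$. We show how $\mathbf y_i$ extends knowledge of $W(t)$ from all $t\le\theta/2$ to all $t\le\theta$.

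Let $J=\lceil2\log n\rceil$, and let $W_r=W(r\theta/(2J))$ for $0\le r\le J$. Write $\operatorname{rk}_r(T)$ for the rank of $\{\mathbf v_e:e\in T\}$ modulo $W_r$. Say that $T$ *avoids* a subspace if none of these vectors lies in it. Call a vector in $\mathbb F_p^m$ supported on $\{e:t_e\le\theta\}$ *admissible* if, for each $r<J$, every subset $T$ of its support that avoids $W_{r+1}$ satisfies $|T|\le\lambda\operatorname{rk}_r(T)$. The decoder searches for an admissible vector with sketch $\mathbf y_i$.

*The true vector, restricted to $t_e\le\theta$, is admissible.* Fix $r$. Condition on $S=\{e\in G:t_e\le\theta\}$ and on the values $t_e$ that are at most $r\theta/(2J)$. Call $T\subseteq S$ *dense* if it is inclusion-minimal among sets that avoid $W_r$ and satisfy $|T|>\lambda\operatorname{rk}_r(T)$.

By minimality, if a dense set has rank $\rho>0$ modulo a subspace containing $W_r$, then more than $\lambda\rho$ of its vectors lie outside that subspace. Now let $t$ increase from $r\theta/(2J)$. Each of its elements outside $W(t)$ arrives at rate at least $1/\theta$, and lowers its rank modulo $W(t)$ on arrival. So its expected rank modulo $W_{r+1}$ is at most $me^{-\lambda/(2J)}$.

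For each edge that lies in a dense set, fix one such set. By a union bound, with high probability the vectors of all these edges lie in $W_{r+1}$. A set violating admissibility would contain a dense set, so there is none.

*Any admissible solution is good enough.* Fix $r$ and a nonzero $\mathbf z\in\mathbb F_p^m$ whose support $T$ avoids $W_r$. The $g_e$ are independent of $W_r$, so
$$\Pr\Big[\sum_ez_e\mathbf v_e\otimes g_e\in W_r\otimes\mathbb F_p^\ell\Big]=p^{-\ell\operatorname{rk}_r(T)}.$$
At most $p^{2s}$ vectors have support of size $s$. Hence, except with probability $2/p$, every such $\mathbf z$ for which this event occurs has $|T|\ge\frac{\ell}{3}\operatorname{rk}_r(T)=4\lambda\operatorname{rk}_r(T)$.

Take the difference of two admissible solutions, and let $T_r$ be the set of pairs $e$ in its support with $\mathbf v_e\notin W_r$. The preceding bound, followed by admissibility of both solutions, gives
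$$|T_r|\ge4\lambda\operatorname{rk}_r(T_r)\ge4\lambda\operatorname{rk}_r(T_{r+1})\ge2|T_{r+1}|.$$
Since $2^J>m$, the set $T_J$ is empty. So the decoder learns exactly the edges with $t_e\le\theta$ and $\mathbf v_e\notin W(\theta/2)$, which determines $W(t)$ for $t\le\theta$. A union bound over $i$ and $r$ completes the proof. □

Each block of $\mathbf y_i$ depends only on the edges at one node and holds $d\ell$ field elements. This gives the following.

**Theorem 4.1.** *For every $K\geq1$, there is a node-based sketch with $O(K^3\log^6n)$ bits per node that returns $\mathrm{cl}_K(G)$ with probability $1-O(1/n)$. It simultaneously solves all problems with $\kappa_n(f)\le K$.*

## 5 Arbitrary Dynamic Stream Algorithms

**From Algorithms to Sketches.** The next reduction is due to Ganguly [11] and Li, Nguyen and Woodruff [17], and to Ai et al. [3] for nonnegative streams. We include a proof of the form we need.

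**Lemma 5.1.** *If a dynamic stream algorithm solves $f$ with $s$ bits, then so does a linear sketch into a group of order at most $2^s$, with a randomized decoder.*

*Proof.* Each random string gives one of finitely many automata on $2^s$ states. Let update sequences act on the disjoint union of their state sets. Among sequences with net effect zero, choose $\omega$ with the smallest image $\Omega$. By repeating it, we may assume it fixes $\Omega$ pointwise.

For any sequence $\alpha$, the sequence $\omega\alpha\omega$ permutes $\Omega$. Otherwise, appending the negation of $\alpha$ would contradict minimality. Let $\Gamma$ be the group of permutations obtained from those $\alpha$ with net effect zero. Composing with negated sequences shows that all these permutations normalize $\Gamma$, and that their cosets depend only on the net effect. So $\mathbb Z^m$ acts on the orbits of $\Gamma$.

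To present $\mathbf x$, first insert a fixed large number of copies of every edge. Then apply $\omega$, insert $\mathbf x$, apply $\omega$, and apply a fixed representative of a uniform element of $\Gamma$. Finally delete the initial copies. This stream stays nonnegative and is independent of the random string.

For a fixed automaton, the state before the final deletions is uniform on an orbit. That orbit depends only on $\mathbf x$ modulo a stabilizer of index at most $2^s$. Let $\Pi$ be the quotient map. □

**Using a Bounded-Degree Subgraph.** This sketch need not be node-based. However, modulo the columns of a large bounded-degree subgraph, most columns split into two small parts. That suffices for Lemma 3.6.

**Theorem 5.1.** *Let $k\ge1$ and $K\ge Ck^9\log^{14}n$, and let $(G,e)$ be a $K$-critical pair for $f$. Suppose $G$ has a subgraph with maximum degree at most $\Delta$ and at least $t\Delta$ edges, where $\Delta\ge k$ and $t\ge10$. Then every dynamic stream algorithm for $f$ uses $\Omega(kt)$ bits.*

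*Proof.* Write $e=uv$, and take the pairs $e_i$ and graphs $H_i$ from the proof of Lemma 3.6. Put each node other than $u,v$ into a set $S$ with probability $1/2$.

By Lemma 2.2 and the Chernoff bound, every $H_i-S$ is $\Omega(K)$-connected with high probability. With constant probability, the part $B$ of the given subgraph that lies inside $S$ has at least $t\Delta/10$ edges. Fix $S$ with both properties. By induction, every $e_i$ that avoids $S$ lies in $\mathrm{cl}_{\Omega(K)}(G-S)$. In particular $e$ does.

Let $\Pi$ map into a group $A$ of size $s\le ckt$, and let $\pi$ be a uniform permutation. Add the columns of $\pi B$ in a fixed order, and let $w_g$ be the increase in size caused by edge $g$. Then $\sum_gw_g\le s$, and each $w_g$ is zero or at least one.

Choose a uniform edge $xy$ of $B$, and put $R_0=\langle\pi(B-x-y)\rangle$. Adding a column later can only reduce its contribution. So the size of $\langle\pi B\rangle/R_0$ is at most the sum of $w_g$ over edges meeting $x$ or $y$. This sum has expectation at most $2\Delta s/|B|\le20ck$. Also $\Pr[w_{xy}>0]\le s/|B|\le10c$. Thus, with probability at least $0.99$, the quotient has size at most $k/2$ and $w_{xy}=0$.

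Condition on $xy$ and on the labels of $S\setminus\{x,y\}$. For each remaining label $a$, let $V_a'\le A/R_0$ be generated by the columns $\Pi_{a,\pi z}$, where $z\ne y$ ranges over the neighbors of $x$ in $B$. Define $V_a''$ with $x$ and $y$ exchanged. Replace either group by zero if its size exceeds $k/2$, and put $V_a=V_a'+V_a''$.

Say that $ab$ *splits* if $\Pi_{ab}\in V_a+V_b$ modulo $R_0$. In the event above, $\pi(xy)$ splits. The pairs $\pi(xy)$ and $\pi e$ have the same conditional distribution, so $\pi e$ splits with overall probability at least $0.99$.

Choose a decomposition $q_{ab}+q_{ba}$ for each pair that splits, and use zero for the others. In the external direct sum of the $V_a$, this is a system with $k$ bits per node on the remaining labels. Apply Lemma 3.6 to $G-S$, and map the resulting relation into $A/R_0$. We obtain $\Pi_{\pi e}\in\langle\pi G\rangle$ with probability at least $0.97$.

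Since $s\le cn^2$, all columns have order at most $2^{n^2}/n^3$. Lemmas 2.1 and 5.1 complete the proof. □

Taking $\Delta=K$ and $t=n/4$ gives the statement about regular subgraphs in Section 1.1.

**Hereditary Classes.** For many properties we can supply the bounded-degree subgraph ourselves. We use Pyber's theorem [22] that a graph on at most $n$ nodes with average degree at least $Cr^2\log n$ has an $r$-regular subgraph.

**Theorem 5.2.** *Let $\mathcal C$ be a graph class closed under induced subgraphs and disjoint unions. In the multigraph model of Section 1, membership in $\mathcal C$ has a dynamic semi-streaming algorithm if and only if $\kappa_n(\mathcal C)\le\operatorname{polylog} n$.*

*Proof.* Sufficiency is Theorem 4.1. For necessity, let $r\ge1$ be an integer and suppose $\kappa_n(\mathcal C)>K\geq Cr^9\log^{14}(2n)$. Take a $K$-critical pair $(G,e)$ on $n$ nodes.

The graph $G$ has a $K$-connected subgraph, and hence an $r$-regular one. The nodes of the latter induce a graph $F\in\mathcal C$ in whichever of $G$ and $G+e$ belongs to $\mathcal C$. Add $\lfloor n/|V(F)|\rfloor$ disjoint copies of $F$ to $G$, and then isolated nodes to reach $2n$ nodes. The pair remains critical.

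Theorem 5.1, with $k=\Delta=r$ and $t=n/4$, shows that $\Omega(rn)$ bits are needed on $2n$ nodes. So a semi-streaming algorithm forces $r\le\operatorname{polylog} n$. □

This explains why bipartiteness appears in [1].

**Corollary 5.1.** *Suppose $\mathcal C$ is closed under subgraphs and disjoint unions and has a dynamic semi-streaming algorithm in this model. Then either its $n$-node members have $O(n\operatorname{polylog} n)$ edges, or it contains every bipartite graph.*

*Proof.* Suppose $K_{r,r}\notin\mathcal C$, and put $K=\max(r,\kappa_n(\mathcal C))$. Mader [19] showed that $2Kn$ edges force a $K$-connected subgraph. So a member with $4Kn$ edges has a $K$-connected bipartite subgraph. Its closure would belong to $\mathcal C$ and contain $K_{r,r}$, which is impossible. □

## 6 A Discussion about the Assumptions

**Multiplicities.** The classification is false for inputs promised to be simple. One counter per node then gives the number of edges, although this parameter has $\kappa_n=\Omega(n)$. Theorem 3.1 needs multiplicities of only $O(k+\log n)$ bits. Section 5 uses exponentially large multiplicities and very long streams. The sketch of Section 4 handles both, but we do not know whether Theorem 5.2 holds for streams of polynomial length.

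**Small Dense Parts.** For arbitrary algorithms, some hypothesis like those in Section 5 is necessary. Having at most $n$ distinct edges can be decided by sparse recovery in semi-streaming space, yet this property has $\kappa_n=\Omega(\sqrt n)$.

**Efficiency.** We have not optimized the exponents $3$ and $9$, and the true relation between $k_n$ and $\kappa_n$ remains open. We also do not give a polynomial-time decoder for the closure.
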